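# Searching the multi-insertion neighborhood of the vehicle routing problem with a single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel, Bampis and Pascual proved that, for the Vehicle Routing Problem (VRP) with *unit* demands, a best solution in their exponential multi-insertion neighborhood can be found in polynomial time. Their proof passes through a restricted matching problem and relies on a minimum cost flow algorithm. We give a short proof that uses no flows, no linear programming and no outside theorem. A capacity constraint says that a tour must keep enough insertion positions empty. Once the empty positions are filled with blank tokens, the search becomes a plain assignment problem, which we solve by decomposing permutations into cycles. For $n$ customers with unit demands and arbitrary distances, this takes $O(n^4)$ operations. For arbitrary demands, we deduce from 3-PARTITION that the search is strongly $\mathcal{NP}$-hard.

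**Keywords:** vehicle routing, exponential neighborhood, assignment problem, local search

## 1 Introduction

A local search heuristic repeatedly replaces its current solution by a better one from a prescribed neighborhood. A neighborhood of exponential size offers many candidates at each step, but it is useful only if a good candidate can be found without enumeration (see the survey [AEOP02]). A classical example comes from the traveling salesman problem: some cities are removed from the tour, and an assignment problem decides where to put them back. This idea is due to Sarvanov and Doroshko (see [DFT06]) and was developed by Gutin [Gut99].

In the Vehicle Routing Problem (VRP), the reinsertions must also respect the capacity of every tour. De Franceschi, Fischetti and Toth [DFT06] handle such constraints by integer programming. Angel, Bampis and Pascual [ABP08] adapted Gutin's neighborhood to the VRP under the name *multi-insertion neighborhood*. Their main theorem is that a best neighbor can be found in polynomial time when all demands equal one. They reduce the search to a weighted matching problem with side constraints, encode that problem in a five-layer network, and call a minimum cost flow algorithm. They also point out that total unimodularity can replace the last two steps. We know of no other proof.

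In this paper we remove the side constraints by counting empty positions instead of inserted customers. What remains is to minimize over all permutations of a square matrix. A reader who accepts that the assignment problem is polynomial can therefore stop at the end of Section 3. We also prove this fact, so that the whole argument can be checked without consulting any reference.

Both ingredients are classical. Auxiliary vertices that absorb unused positions go back at least to Tutte [Tut54]. Closer to our setting, Volgenant [Vol04] transforms the $k$-cardinality and group assignment problems into standard ones, and Dabas, Khuller and Rivkin [DKR25] add auxiliary vertices to each vertex class to impose lower quotas on a matching. Solving an assignment problem by a sequence of shortest path computations is the approach of Hoffman and Markowitz [HM63]. Our contribution is the short proof of the theorem of [ABP08] that these ideas give. We do not claim a faster algorithm.

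**Overview.** Section 2 recalls the neighborhood. Section 3 turns its exploration, for unit demands, into an assignment problem, and Section 4 solves that problem. These two sections form the proof of the main theorem (Corollary 4.2). Section 5 treats arbitrary demands, and Section 6 concludes.

**Notation and definitions.** An instance of the VRP consists of a depot $0$, customers $1,\dots,n$ with positive integer demands, an integer capacity $C$, and rational distances $d_{v,w}$ with $d_{0,0}=0$. We assume neither symmetry nor the triangle inequality. A *solution* is a set of directed tours through the depot that together visit every customer exactly once. It is *feasible* if the demands on each tour sum to at most $C$, and its *cost* is the total length of its arcs. Tours without customers cost nothing and are discarded. Until Section 5 all demands equal one, so a tour may serve at most $C$ customers.

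In the *assignment problem* we are given an $N\times N$ matrix $(a_{p,q})$ with entries in $\mathbb{Q}\cup\{+\infty\}$, and we seek a permutation $\pi$ of minimum cost $\sum_p a_{p,\pi(p)}$. An *operation* is an addition, a subtraction or a comparison.

## 2 The multi-insertion neighborhood

Let $S$ be a feasible solution with $k$ tours, and let $m$ of the customers be declared *mobile*. The others are *fixed*. Shortcut every tour past its mobile customers, keeping its orientation, and call the arcs of the resulting tours *slots*. A tour with no fixed customer becomes a loop $(0,0)$, which is one slot. Loops of different tours are different slots.

Let $t_i$ be the number of slots of tour $i$. This tour has $t_i-1$ fixed customers, and the total number of slots is
$$N=t_1+\dots+t_k=n-m+k\le 2n .$$

Inserting a customer $u$ into the slot $(v,w)$ replaces that arc by $(v,u)$ and $(u,w)$. A *neighbor* of $S$ is a feasible solution obtained by inserting all the mobile customers into pairwise different slots. The neighbors form the *multi-insertion neighborhood* of [ABP08]. It can be empty, and it can be exponentially large: one tour with $m=n/2$ and $C\ge n$ has $(n/2+1)!$ neighbors.

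**Example 1.** Let $n=3$, $C=2$ and $d_{v,w}=|v-w|$. Let $S$ consist of the tours $(0,1,2,0)$ and $(0,3,0)$, of total cost $10$, and let customers $1$ and $3$ be mobile. The first tour has the slots $(0,2)$ and $(2,0)$, and the second has the slot $(0,0)$.

## 3 From the neighborhood to an assignment problem, for unit demands

If $e_i$ slots of tour $i$ are left empty, the tour serves $(t_i-1)+(t_i-e_i)$ customers. It therefore respects the capacity if and only if
$$e_i\ \ge\ b_i:=\max\{0,\ 2t_i-1-C\}. \tag{1}$$
Since $S$ is feasible, we have $t_i-1\le C$, and so $b_i\le t_i$.

Every neighbor leaves exactly $N-m$ slots empty. Hence there is no neighbor if $\sum_i b_i>N-m$. Otherwise we create $N$ *tokens*: the $m$ mobile customers and $N-m$ *blanks*. For each $i$, we *reserve* $b_i$ of the blanks for tour $i$. The remaining blanks are *free*. The cost of putting token $p$ in slot $q=(v,w)$ is
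$$
a_{p,q}=\begin{cases}
d_{v,p}+d_{p,w} & \text{if $p$ is a customer,}\\
d_{v,w} & \text{if $p$ is a free blank, or a blank reserved for the tour of $q$,}\\
+\infty & \text{if $p$ is a blank reserved for another tour.}
\end{cases}
$$
A *placement* is a bijection from the tokens to the slots, and its cost is the sum of the corresponding entries.

**Theorem 3.1** *Suppose that the demands are unit and that $\sum_i b_i\le N-m$. Then a placement of finite cost exists. Moreover, erasing the blanks maps the placements of finite cost onto the neighbors of $S$, and it preserves cost.*

**Proof:** A placement has finite cost exactly when every reserved blank is in its own tour. Since $b_i\le t_i$, we obtain one by placing the reserved blanks first and the other tokens arbitrarily.

Erasing the blanks from such a placement leaves at least $b_i$ empty slots in tour $i$, so by (1) the result is a neighbor. Conversely, by (1), every neighbor has room for the reserved blanks in the empty slots of their tours. The free blanks then fill the other empty slots.

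Finally, the entry paid for each slot is the distance that the neighbor travels from the tail of that slot to its head. The two costs are therefore equal. $\square$

**Example 2.** In Example 1 we have $b_1=1$ and $b_2=0$, and the matrix is:

| | $(0,2)$ | $(2,0)$ | $(0,0)$ |
|---|---|---|---|
| customer 1 | 2 | 2 | **2** |
| customer 3 | 4 | **4** | 6 |
| blank reserved for tour 1 | **2** | 2 | $+\infty$ |

The bold entries form an optimal placement. It gives the tours $(0,2,3,0)$ and $(0,1,0)$, of total cost $8$. The infinite entry excludes the single tour $(0,1,2,3,0)$, which costs only $6$ but exceeds the capacity.

## 4 Solving the assignment problem

We admit the rows and columns one at a time, and restore optimality with one cycle at each step. This is a version of the successive shortest path method [HM63], with paths computed by Bellman's recurrence [Bel58].

**Theorem 4.1** *The assignment problem for an $N\times N$ matrix with finite diagonal can be solved in $O(N^4)$ operations.*

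**Proof:** We reorder the columns in $N$ stages. After stage $j$, the diagonal will still be finite, and the identity will be an optimal permutation for the leading $j\times j$ block. There is nothing to check for $j=0$, and the case $j=N$ solves the problem.

At stage $j$, consider the complete directed graph on $\{1,\dots,j\}$, loops included, with arc lengths $\ell(p,q)=a_{p,q}-a_{p,p}$. Every permutation $\pi$ of $\{1,\dots,j\}$ satisfies
$$\sum_{p\le j}a_{p,\pi(p)}\ =\ \sum_{p\le j}a_{p,p}\ +\sum_{Z\text{ cycle of }\pi}\ell(Z). \tag{2}$$
A cycle avoiding $j$ has nonnegative length, since otherwise it would improve on the identity in the block of stage $j-1$.

Let $Z$ be a shortest cycle through $j$. By (2), the permutation $\pi$ that follows $Z$ and fixes all other indices is optimal for the $j\times j$ block. Its cost is finite because $\ell(Z)\le\ell(j,j)=0$. Moving column $\pi(p)$ to position $p$, for all $p\le j$, completes the stage.

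It remains to find $Z$. For $p\le j$ and $1\le h<j$, compute
$$f_1(p)=\ell(p,j),\qquad f_{h+1}(p)=\min_{q<j}\big(\ell(p,q)+f_h(q)\big).$$
Thus $f_h(p)$ is the least length of a walk with $h$ arcs from $p$ to $j$ whose intermediate vertices differ from $j$. Take the smallest $h\le j$ that minimizes $f_h(j)$, and trace back a closed walk attaining this value. This walk is no longer than any cycle through $j$. If it repeated an intermediate vertex, we could cut out a cycle avoiding $j$. That would reduce the number of arcs without increasing the length, contrary to the choice of $h$. So the walk is a shortest cycle through $j$. The stage takes $O(j^3)$ operations. $\square$

We can now state the main theorem of [ABP08].

**Corollary 4.2** *For the VRP with unit demands and arbitrary distances, given any feasible solution and any set of mobile customers, one can find a best solution in the multi-insertion neighborhood, or report that it is empty, in polynomial time. The number of operations is $O(n^4)$.*

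**Proof:** If $\sum_i b_i>N-m$, the neighborhood is empty. Otherwise, order the slots so that the finite placement built in the proof of Theorem 3.1 lies on the diagonal. Apply Theorem 4.1 and erase the blanks. By Theorem 3.1, the result is a best neighbor. We have $N\le 2n$, and every finite length computed is a signed sum of $O(n)$ distances, so it has polynomial encoding length. $\square$

Replacing Theorem 4.1 by a cubic assignment algorithm [EK72] lowers the bound to $O(n^3)$.

The restricted matching problem of [ABP08], called MIN WPRCM there, is not needed above, but the same argument solves it.

**Corollary 4.3** *Let $(V_1\cup V_2,E)$ be a bipartite graph with rational edge weights $c_e$, let $T_1,\dots,T_k$ partition $V_2$, and let $r_1,\dots,r_k$ be nonnegative integers. In polynomial time, one can find a minimum-weight matching that covers $V_1$ and at most $r_i$ vertices of each $T_i$, or report that none exists.*

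**Proof:** Treat $V_1$ as the mobile customers and $T_i$ as the slots of tour $i$. The bound on $T_i$ says that at least $b_i=\max\{0,|T_i|-r_i\}$ of its vertices stay uncovered. There is no solution if $\sum_i b_i>|V_2|-|V_1|$. Otherwise add blanks as in Section 3, with cost $0$ wherever they are allowed. Let $W=\sum_e|c_e|$. Give each edge its weight, give each pair of $V_1\times V_2$ that is not an edge the cost $2W+1$, and solve the assignment problem as above. A finite placement costs more than $W$ exactly when it uses a non-edge. So if the optimum exceeds $W$ there is no solution, and otherwise erasing the blanks gives an optimal matching. $\square$

## 5 Arbitrary demands

With arbitrary demands, the number of empty slots no longer determines the load of a tour, and (1) fails. In [ABP08] the search is shown to be $\mathcal{NP}$-hard by a reduction from PARTITION. The same construction, started from 3-PARTITION, gives hardness in the strong sense.

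**Theorem 5.1** *With arbitrary demands, finding a best solution in the multi-insertion neighborhood is strongly $\mathcal{NP}$-hard, even if all distances between distinct vertices equal $1$.*

**Proof:** In 3-PARTITION we are given integers $x_1,\dots,x_{3s}$ strictly between $B/4$ and $B/2$, with sum $sB$, and we ask whether they can be split into $s$ triples of sum $B$. This problem is strongly $\mathcal{NP}$-complete [GJ79].

Let $C=B+2$. The solution $S$ has $s$ tours with two fixed customers of demand $1$ each, and, for every $j\le 3s$, a tour with a single mobile customer of demand $x_j$. It is feasible and is its own neighbor.

A neighbor with $\tau$ nonempty tours costs $5s+\tau$, and $\tau\ge s$. Equality holds exactly when the $3s$ mobile customers fill the $3s$ slots of the first $s$ tours. Such an insertion is feasible exactly when each of the resulting triples has sum at most $B$, that is, exactly $B$. Hence a best neighbor costs $6s$ if and only if the 3-PARTITION instance has a solution. $\square$

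## 6 Conclusion

With unit demands, the capacity of a tour is a lower bound on its number of empty slots, and reserved blanks enforce this bound inside an ordinary assignment problem. The theorem of Angel, Bampis and Pascual then follows from the count (1) and the cycle identity (2). The argument also applies when each tour has its own capacity $C_i$, respected by $S$: it suffices to replace $C$ by $C_i$ in (1). With arbitrary demands, the search admits no pseudo-polynomial algorithm unless $\mathcal{P}=\mathcal{NP}$.
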